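\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathcal I}
\newcommand{\C}{\mathcal C}

\title{The Limits of Hyper-parameter Tuning for the\\ Arbitrary Rectangle-range Generalized Elastic Net}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how much can be gained by tuning the arbitrary rectangle-range generalized elastic net (ARGEN) of Ding, Peng, Song and Chen. The $p$ weights of its $l_1$ penalty and the $p$ eigenvalues of its quadratic penalty are chosen to minimize the prediction error, with knowledge of both the data and the true coefficients. Consider $n$ observations, $p\ge n$ predictors and unit noise variance. For every design of rank $n$ and every eigenbasis, the worst-case risk is still at least $n\,16^{-p/n}$, up to a factor polynomial in $p/n$. For every such design, some eigenbasis attains this bound down to a floor of $1/2$. The floor is therefore reached at the sharp threshold $p\sim\frac14n\log_2n$. If only the weights are tuned, the optimal order is $1+n^3/p^2$. For identifiable $q$-sparse coefficients and small noise, the weights alone give exactly $q/2$ on average over the signs, and the optimal order for ARGEN is $1+q^3/p^2$.
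\end{abstract}

\textbf{MSC2020 subject classifications:} Primary 62J07, 62C20; secondary 52C35

\section{Introduction}

Penalized regression has acquired more and more tuning parameters. The lasso \cite{tib} has one, the elastic net \cite{zh} has two, and the adaptive lasso \cite{zou} has a weight for each coefficient. Ding et al.\ \cite{ding} proposed ARGEN, which confines the coefficients to a rectangle and combines a weighted $l_1$ penalty with a quadratic penalty $\beta'PDP'\beta$. They fix the orthogonal matrix $P$ and tune the $p$ weights and the $p$ diagonal entries of $D$ by random search. Their score is the mean squared error, which is computed from the true coefficients \cite[Eq.~(4.1)]{ding}. They report large gains in small examples, attribute the weaker results in larger examples to an incomplete search, and name better tuning as their most important open problem. We ask how far any improvement in tuning could take the method. To answer this we study the best fit in the whole family, selected in hindsight.

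Earlier work does not evaluate this benchmark. Feng and Simon \cite{feng} and Le et al.\ \cite{le} bound the statistical cost of approaching the best of many hyper-parameters, which leaves open how good the best ones are. The lower bounds of Zhang et al.\ \cite{zwj} and Celentano and Montanari \cite{cm} concern penalties that are fixed before the noise is drawn, except for at most one scalar. The closest work we know is that of Chamberlain and Leamer \cite{cl,lc}. They described the estimates that a quadratic penalty can produce: these lie in an ellipsoid if the matrix is unrestricted, and are averages of subset regressions if it is diagonal. Our Lemma \ref{lem:att} is in that spirit. We also use the statistical dimension of a cone \cite{almt}, and the counting of cells that gives inverse-square laws in quantization and one-bit sensing \cite{gvt,jlbb}. Our contributions are the following.
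\begin{enumerate}
\item For $p\ge n$ we prove that perfect tuning improves the worst-case risk of least squares by a factor of at most $16^{p/n}$, up to a polynomial in $p/n$. For every design we construct an eigenbasis showing that the base $16$ is exact (Theorem \ref{thm:main}). This is our main result.
\item With the weights alone, the best possible improvement is only of order $(p/n)^2$. Gaussian designs attain it, and for these we also find the order of the risk for sparse coefficients (Theorem \ref{thm:weights}).
\item For identifiable sparse coefficients we obtain the small-noise risk exactly, and deduce bounds of matching order (Theorem \ref{thm:sparse}).
\end{enumerate}
Table \ref{tab} collects the rates. The lower bounds apply to every tuning rule, whatever validation data or computing time it has. The upper bounds use the true coefficients, so they do not describe usable estimators. They show that the lower bounds cannot be raised, and they measure how much a score based on the truth can flatter the method.

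\begin{table}[h]
\centering
\caption{Optimal risk under perfect tuning, divided by $\sigma^2$. The first row concerns averages over the coefficients and the second the worst case. The entry $q/2$ is exact and the others are orders.}
\label{tab}
\begin{tabular}{lccc}
\toprule
Setting & Least squares on the support & Weights only & ARGEN\\
\midrule
$q$-sparse, identifiable & $q$ & $q/2$ & $1+q^3/p^2$\\
Unrestricted, $p\ge n$ & $n$ & $1+n^3/p^2$ & $1+n\,16^{-p/n}(p/n)^{\pm O(1)}$\\
\bottomrule
\end{tabular}
\end{table}

We write $(\bullet)'$ for the transpose, $\|\bullet\|$ for the Euclidean or operator norm, $X_i$ for the $i$th column of $X$, and $X_S$ for the columns indexed by $S$. The vectors supported in $S$ form the space $\R^S$. The letters $c,C$ denote positive absolute constants that may change from line to line. For a closed convex cone $\C$, let $\Pi_\C$ be the projection onto it and let $\C^*=\{r:r'x\ge0\text{ for all }x\in\C\}$. Moreau's decomposition states that
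\begin{equation}\label{moreau}
\Pi_\C x-x\in\C^*,\qquad (\Pi_\C x-x)'\Pi_\C x=0,\qquad \|\Pi_\C x\|=\dist(-x,\C^*).
\end{equation}
It follows that, if $\Pi_\C x$ is a combination of some generators of $\C$ with strictly positive coefficients, then it is also the projection of $x$ onto their span. The statistical dimension is $\delta(\C)=\E\|\Pi_\C g\|^2$, where $g$ is standard Gaussian.

We work with the linear model
\[
Y=X\beta^*+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_n),
\]
where $X$ is $n\times p$ and $\beta^*$ lies in a rectangle $\I=\prod_i[s_i,t_i]$ with $s_i<t_i$. Infinite endpoints are allowed. We assume throughout that $0\in\I$, so that every variable can be dropped. We put $\theta^*=X\beta^*$, write $S$ for the support of $\beta^*$, and let $q=\#S$.

Section \ref{sec:def} defines the benchmark, characterizes the attainable fits and treats sparse coefficients. Section \ref{sec:high} treats $p\ge n$. Section \ref{sec:sim} relates the results to the simulations of \cite{ding}, and Section \ref{sec:con} lists what remains open. The three theorems are proved in the Appendix.

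\section{The Perfectly Tuned ARGEN}\label{sec:def}
\subsection{Definition}
Fix an orthogonal $p\times p$ matrix $P$. After the two scalar tuning parameters of \cite{ding} are absorbed into $w,d\in[0,\infty)^p$, the ARGEN estimator is
\begin{equation}\label{argen}
\widehat\beta(w,d)\in\argmin_{\beta\in\I}\Big(\frac12\|Y-X\beta\|^2+\sum_{i=1}^pw_i|\beta_i|+\frac12\sum_{j=1}^pd_j(P_j'\beta)^2\Big).
\end{equation}
The fit $X\widehat\beta$ does not depend on the choice of minimizer.
\begin{definition}
The \emph{loss and risk under perfect tuning} are
\[
\mathcal L_P=\inf_{w,d}\|X\widehat\beta(w,d)-\theta^*\|^2,\qquad R_P(\beta^*)=\E\,\mathcal L_P .
\]
\end{definition}
The infimum is inside the expectation. Taking $d=0$, with $w$ zero on $S$ and large elsewhere, projects $Y$ onto the convex set $X(\I\cap\R^S)$. Hence
\begin{equation}\label{trivial}
\mathcal L_P\le\|\Pi_{\spn X_S}\epsilon\|^2,\qquad R_P(\beta^*)\le\sigma^2\min\{q,n\}.
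\end{equation}

\subsection{Attainable Fits}
Let $a_1,\ldots,a_{2p}$ be the $p$ coordinate vectors followed by $P_1,\ldots,P_p$.
\begin{definition}
A \emph{sign cone} for $P$ is a set $K=\{b\in\R^p:a_j'b\in\Gamma_j,\ 1\le j\le 2p\}$, where each $\Gamma_j$ is one of $\{0\}$, $[0,\infty)$, $(-\infty,0]$ and $\R$. The smallest sign cone containing $\beta$ is denoted by $K(\beta)$. A vector $\beta\in\I$ is \emph{attainable} if $Y-X\beta\in(XK)^*$ for some sign cone $K\ni\beta$.
\end{definition}

\begin{lemma}\label{lem:att}
$\mathcal L_P=\inf\{\|X\beta-\theta^*\|^2:\beta\text{ is attainable}\}$.
\end{lemma}
\begin{proof}
Let $\beta$ solve (\ref{argen}) and let $b\in K(\beta)$. For small $\lambda>0$, each $a_j'(\beta-\lambda b)$ lies between $0$ and $a_j'\beta$. So $\beta-\lambda b$ is in $\I$ and its penalty is no larger. Its residual sum of squares then cannot be smaller, which gives $(Y-X\beta)'Xb\ge0$. Thus $\beta$ is attainable.

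Conversely, let $\beta$ be attainable. By Farkas' lemma, $X'(Y-X\beta)=\sum_jv_ja_j$ with $v_j\,a_j'\beta\ge0$ for all $j$. Put $w_i=|v_i|$ and $J=\{j:P_j'\beta=0\}$. Put $d_j=v_{p+j}/P_j'\beta$ for $j\notin J$, and $d_j=M$ for $j\in J$. Let $F$ be the objective without the quadratic terms indexed by $J$. Then $\beta$ minimizes $F(b)+\sum_{J}v_{p+j}P_j'b$ over $\R^p$, so
\[
\tfrac12\|X(\widehat\beta-\beta)\|^2\le F(\widehat\beta)-F(\beta)+\sum_Jv_{p+j}P_j'\widehat\beta
\le\sum_J\Big(v_{p+j}P_j'\widehat\beta-\frac M2(P_j'\widehat\beta)^2\Big)\le\frac{\|v\|^2}{2M}.
\]
Now let $M\to\infty$.
\end{proof}

For $P=I$ the second half of the proof needs only the first $p$ vectors $a_j$, so one can take $d=0$. Thus $R_I$ is also the risk when only the weights are tuned, which is the method called ARGL in \cite{ding}. The first half applies to every local minimizer of every penalty that is nondecreasing in each $|a_j'\beta|$. All our lower bounds therefore cover nonconvex and data-dependent penalties of that form too.

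\begin{corollary}\label{cor:basic}
Let $\theta^*\ne0$.
\begin{description}
\item[(i)] $R_P(\beta^*)\ge\dfrac{\sigma^2}2\,\dfrac{\|\theta^*\|^2}{\|\theta^*\|^2+(n+2)\sigma^2}$. This holds even if $P$ is tuned as well.
\item[(ii)] Let $K$ be a sign cone containing some $\beta\in\I$ with $X\beta=\theta^*$. Suppose that $XK$ has dimension at most $k$ and lies within an angle $\phi<\pi/2$ of $\theta^*$. Then $R_P(\beta^*)\le\sigma^2(2^{-1/2}+\sqrt k\tan\phi)^2$.
\end{description}
\end{corollary}
\begin{proof}
Scale so that $\sigma=1$.

(i) An attainable fit $\theta$ satisfies $\theta'(Y-\theta)\ge0$. So it lies in the ball with center $Y/2$ and radius $\|Y\|/2$, which is the ellipsoid of \cite{cl}. With $H=\|\theta^*\|^2$, this gives
\[
\mathcal L_P\ge\tfrac14\big(\|\theta^*-\epsilon\|-\|\theta^*+\epsilon\|\big)_+^2\ge\frac{(-\epsilon'\theta^*)_+^2}{H+\|\epsilon\|^2}.
\]
By rotation invariance and the Cauchy--Schwarz inequality, the mean of the last term is $\frac H{2n}\E\frac{\|\epsilon\|^2}{H+\|\epsilon\|^2}\ge\frac H{2n}\cdot\frac{n^2}{Hn+n(n+2)}$.

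(ii) Let $e=\theta^*/\|\theta^*\|$, let $\epsilon^\perp$ be the projection of $\epsilon$ onto $\spn(XK)\cap e^\perp$, and let $\lambda=(\|\epsilon^\perp\|\tan\phi-e'\epsilon)_+$. Then $\epsilon+\lambda e\in(XK)^*$. If $\lambda\le\|\theta^*\|$, it follows that $(1-\lambda/\|\theta^*\|)\beta$ is attainable. Otherwise we use $0$, which is always attainable. In both cases $\mathcal L_P\le\lambda^2$, and Minkowski's inequality gives the claim.
\end{proof}

\subsection{Limiting Risk for Sparse Coefficients}
In this subsection $q\ge1$, and we assume:
\begin{description}
\item[(A)] $s_i<\beta_i^*<t_i$ for $i\in S$, and $\beta^*$ is the only $\beta\in\I$ with $X\beta=\theta^*$.
\end{description}
The second requirement holds whenever $X$ has full column rank. With one-sided ranges it can also hold for $p>n$. Given the first requirement, it depends on $\beta^*$ only through $S$, and it makes $X_S$ injective.

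Let $\kappa$ be the condition number of $X_S'X_S$. Let $\Omega$ be the cone generated by $X(\I\cap\R^S)$, and let $\omega$ be its standard Gaussian measure in $\spn X_S$. If $s_i<0<t_i$ on $S$, then $\omega=1$. In general $\Omega$ contains the image of an orthant, and bounding the Gaussian density from below gives $\omega^{2/q}\ge1/(4\kappa)$.

\begin{theorem}\label{thm:sparse}
Assume (A).
\begin{description}
\item[(i)] $R_P(\beta^*)/\sigma^2\to\delta(XK(\beta^*))$ as $\sigma\to0$.
\item[(ii)] Let $P=I$ and $s_i<0<t_i$ on $S$. The average of this limit over the $2^q$ sign patterns of $\beta^*_S$ is exactly $q/2$.
\item[(iii)] Let the direction of $\theta^*$ be uniform in $\Omega$. For every $P$, the mean of the limit is at least
\[
\max\Big\{\frac12,\ \frac{\omega^{2/q}q^3}{e^2(p+q)^2}\Big\}.
\]
If $q=p$, it is also at least $\omega^{2/p}p/16$.
\item[(iv)] If $P$ is Haar distributed, then for every $\sigma>0$,
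\[
\E_P\,R_P(\beta^*)\le\sigma^2\Big(2^{-1/2}+C\sqrt{\kappa q}\;\frac{q+\sqrt p}{p}\Big)^2 .
\]
\end{description}
\end{theorem}
The proof is in Appendix \ref{app:sparse}. For bounded $\kappa$, parts (iii) and (iv) agree on the order $1+q^3/p^2$. In particular, if $X$ has full column rank and $0$ is interior to $\I$, no eigenbasis and no tuning can bring the worst-case small-noise risk below one sixteenth of that of least squares.

\section{More Predictors than Observations}\label{sec:high}
In this section $X$ has rank $n$, and $\ell=p/n\ge1$. For the worst-case lower bounds we need the rectangle to contain signals as strong as the noise:
\begin{description}
\item[(B)] $X\I$ contains the ball of radius $2\sigma\sqrt n$ about the origin.
\end{description}
This holds for $\I=\R^p$, and for small $\sigma$ whenever $0$ is interior to $\I$. The hard signals in our proofs lie in this ball.

\subsection{Tuning the Weights}
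\begin{theorem}\label{thm:weights}
\leavevmode
\begin{description}
\item[(i)] For every design satisfying (B), $\ \sup_{\beta^*\in\I}R_I(\beta^*)\ge c\sigma^2(1+n^3/p^2)$.
\end{description}
Now let $\I=\R^p$ and let $X$ have independent $\mathcal N(0,1/n)$ entries.
\begin{description}
\item[(ii)] With probability at least $1-e^{-n}$, $\ \sup_{\beta^*}R_I(\beta^*)\le C\sigma^2(1+n^3/p^2)$.
\item[(iii)] If $\beta^*\in\{0,\pm1\}^p$ and $1\le q\le n/2$, then
$\ \liminf_{\sigma\to0}\E_XR_I(\beta^*)/\sigma^2\ge c\min\{q,\,1+n^3/p^2\}$.
\end{description}
\end{theorem}
The proof is in Appendix \ref{app:weights}. By (ii) and (\ref{trivial}), the order in (iii) is exact. Once $p$ is much larger than $n^{3/2}/\sqrt q$, predictors that are pure noise let the tuned fit beat least squares on the true support by a large factor, provided $q$ is large.

\subsection{Tuning the Weights and the Eigenvalues}
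A second basis changes the polynomial law into an exponential one.
\begin{theorem}\label{thm:main}
Let $X$ be any $n\times p$ matrix of rank $n$.
\begin{description}
\item[(i)] Under (B), every orthogonal matrix $P$ satisfies
\[
\sup_{\beta^*\in\I}R_P(\beta^*)\ge c\,\sigma^2\,n\,\ell^{-4}\,16^{-\ell}.
\]
\item[(ii)] If $\I=\R^p$, there is an orthogonal matrix $P$, depending only on $X$, such that for all $\sigma>0$,
\[
\sup_{\beta^*}R_P(\beta^*)\le\sigma^2\big(2^{-1/2}+C\ell^C4^{-\ell}\sqrt n\big)^2 .
\]
\end{description}
\end{theorem}
The proof is in Appendix \ref{app:main}. Part (i) rests on the fact that all but $n$ of the $2p$ hyper-parameters can be taken to be $0$ or $\infty$ (Lemma \ref{lem:cara}). They act as switches with $4^p$ settings, and each setting is unlikely to serve a given signal and noise (Lemma \ref{lem:prod}). For part (ii) we arrange the switches so that they write each coordinate of the signal to a precision of nearly $4^{-\ell}$.

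Together with Corollary \ref{cor:basic}(i), in which we let $\|\theta^*\|\to\infty$, the theorem gives a threshold that does not depend on the design.
\begin{corollary}
Let $\I=\R^p$ and $p\sim\gamma n\log_2n$ with $\gamma>0$. For every sequence of designs of rank $n\to\infty$,
\[
\inf_P\sup_{\beta^*}\frac{R_P(\beta^*)}{\sigma^2}=
\begin{cases}n^{1-4\gamma+o(1)},&\gamma<1/4,\\ 1/2+o(1),&\gamma>1/4.\end{cases}
\]
\end{corollary}

\section{Comparison with the Published Simulations}\label{sec:sim}
Table 3 of \cite{ding} reports median errors on test designs after a finite search. Our theorems concern mean errors on the training design, so the comparison is only indicative. In Examples 1 and 6 there, $n=20$, $p=8$ and $\sigma=3$. We read the entries as errors per observation and divide them by $\sigma^2/n=0.45$.

In Example 6, where $q=8$, this gives $8.7$ for least squares and $4.0$ for ARGL, close to $p$ and $p/2$. In Example 1, where $q=3$, it gives $1.2$ for ARGL and $0.44$ for ARGEN. These are close to $q/2$ and to the floor $1/2$, and far below the risk $3$ of least squares on the true support. Gains of this size are what tuning against the true coefficients can produce by itself. They need not persist when the score is computed from noisy responses.

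\section{Conclusion and Future Perspectives}\label{sec:con}
We have found the optimal order of the risk of the perfectly tuned ARGEN for identifiable sparse coefficients, and its exact exponential rate when $p\ge n$. In the second regime the eigenvalues of the quadratic penalty add far more freedom than their number suggests. The weights alone need $p$ of order $n^{3/2}$ to reach a bounded risk, whereas ARGEN needs about $\frac14n\log_2n$.

Several questions remain. We have not found the power of $p/n$ in Theorem \ref{thm:main}, or the best constant in place of $1/16$ in Theorem \ref{thm:sparse}. We do not know whether a Haar distributed $P$ attains the base $16$. Our lower bounds for general $P$ and sparse coefficients require (A). Rectangles that exclude the origin, and errors on a new design, are not covered.

\appendix
\section{Proof of Theorem \ref{thm:sparse}}\label{app:sparse}
We first record a standard kind of estimate for a cell of a random arrangement.
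\begin{lemma}\label{lem:cell}
There are absolute constants $c_0>0$ and $C_0\ge1$ with the following property. Let $G_1,\ldots,G_p$ be independent standard Gaussian vectors in $\R^m$, let $e$ be a unit vector, and let $k$ be an integer with $C_0m\le k\le p/8$. With probability at least $1-e^{-c_0k}$, the cone $\{u:\sign(G_j'e)G_j'u\ge0\text{ for all }j\}$ lies within the angle $\arctan(8k/p)$ of $e$.
\end{lemma}
\begin{proof}
Assume $m\ge2$, the other case being trivial. Write $\sign(G_j'e)G_j=|\xi_j|e+z_j$. The $z_j$ are standard Gaussian in $e^\perp$ and independent of the standard normal $\xi_j$. Let $J$ index the $k$ smallest $|\xi_j|$. The number of $j$ with $|\xi_j|\le8k/p$ is binomial with mean at least $5k$. By Chernoff's bound, $\max_J|\xi_j|\le8k/p$ except with probability $e^{-k}$.

By \cite{behw}, if $k\ge\max\{m,8/\alpha\}$, then $k$ independent points miss some set of probability greater than $\alpha$ in a class of VC dimension at most $m$ with probability at most $2(2ek/m)^m2^{-\alpha k/2}$. Apply this with $\alpha=0.15$ to the points $z_j$, $j\in J$, and the half-spaces $\{z:z'v\le-1\}$, where $v\in e^\perp$ is a unit vector. For large $C_0$, both good events hold with probability at least $1-e^{-c_0k}$. If $u=\lambda e+v$, with $v\perp e$, is in the cone, then some $j\in J$ gives $0\le\lambda|\xi_j|-\|v\|$. Thus $\lambda\ge0$ and $\|v\|\le8k\lambda/p$.
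\end{proof}

\paragraph{Part (i).} Let $\C=XK(\beta^*)$. We show that $\mathcal L_P=\|\Pi_\C(-\epsilon)\|^2$ whenever $\|\epsilon\|$ is small enough. The claim then follows from (\ref{trivial}) and dominated convergence.

The cone generated by $\I-\beta^*$ is closed, and by (A) it meets $\ker X$ only in $0$. Hence $\|\beta-\beta^*\|$ is at most a fixed multiple of $\|X\beta-\theta^*\|$ on $\I$. Let $\beta$ be attainable with $\|X\beta-\theta^*\|\le\|\epsilon\|$. If $\epsilon$ is small, $a_j'\beta$ has the sign of $a_j'\beta^*$ whenever the latter is nonzero. Every sign cone containing $\beta$ then contains $K(\beta^*)$, so $r=Y-X\beta\in\C^*$. Therefore $\|X\beta-\theta^*\|=\|\epsilon-r\|\ge\|\Pi_\C(-\epsilon)\|$. The same inequality is trivial if $\|X\beta-\theta^*\|>\|\epsilon\|$.

Conversely, write $\Pi_\C(-\epsilon)=Xb$ with $b\in K(\beta^*)\subset\R^S$. If $\epsilon$ is small then so is $b$, and $\beta^*-b\in K(\beta^*)\cap\I$. Its residual $\epsilon+Xb$ is in $\C^*$ by (\ref{moreau}), so it is attainable.

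\paragraph{Part (ii).} This is a special case of the formula of Klivans and Swartz \cite{ks}, and it has a short direct proof. For $\varsigma\in\{\pm1\}^S$ let $\C_\varsigma$ be generated by the vectors $\varsigma_iX_i$. Let $T\subset S$. The projection $\Pi_{\C_\varsigma}g$ has positive coefficients exactly on $T$ if and only if two conditions hold. On $T$, the signs $\varsigma_i$ are those of the least squares coefficients of $g$ on $X_T$. Off $T$, we have $\varsigma_iX_i'(g-\Pi_{\spn X_T}g)\le0$. For almost every $g$, each $T$ therefore arises from exactly one $\varsigma$. So $\sum_\varsigma\|\Pi_{\C_\varsigma}g\|^2=\sum_T\|\Pi_{\spn X_T}g\|^2$, whose mean is $q2^{q-1}$.

\paragraph{Part (iii).} A nonzero cone contains a ray, so its statistical dimension is at least $1/2$. Urysohn's inequality \cite{sch} states that the spherical mean of the support function of a convex body in $\R^q$ is at least the radius of the ball of the same volume. For the intersection of a cone $\C$ with the unit ball, the support function is $\|\Pi_\C u\|$. With Jensen's inequality, a cone of Gaussian measure $\omega_i$ therefore has $\delta(\C)\ge q\omega_i^{2/q}$.

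At most $p+q$ of the $a_j$ are nonzero functionals on $\R^S$. Their hyperplanes cut $\Omega$ into $N$ chambers, where
\[
N\le\sum_{k\le q}\binom{p+q}k\le\min\big\{2^{p+q},(e(p+q)/q)^q\big\}.
\]
Almost surely $XK(\beta^*)$ is the closed chamber containing $\theta^*$. If the chambers have measures $\omega_i$, the mean of the limit is at least $q\omega^{-1}\sum_i\omega_i^{1+2/q}\ge q(\omega/N)^{2/q}$. Both bounds follow.

\paragraph{Part (iv).} Let $k=\lceil C_0(q+\sqrt p)\rceil$. If $\sqrt\kappa\,k/p>1/64$, the claim follows from (\ref{trivial}). Otherwise, use an orthonormal basis of $\R^S$ whose first vector is $e=\beta^*/\|\beta^*\|$. In this basis, the restrictions of $P_1,\ldots,P_p$ are distributed as the columns of $T^{-1}G$. Here $G$ is a $q\times p$ standard Gaussian matrix and $T$ is the lower triangular Cholesky factor of $GG'$. Since $T'e$ is a positive multiple of $e$, the cone $K(\beta^*)$ is contained in the image under $T'$ of the cone in Lemma \ref{lem:cell}.

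The singular values of $G$ lie in $\sqrt p\pm(\sqrt q+u)$ with probability at least $1-2e^{-u^2/2}$ \cite{ds}. With $u=\sqrt p/4$, the ratio of the extreme singular values of $X_ST'$ is then at most $3\sqrt\kappa$. So $XK(\beta^*)$ lies within an angle $\phi$ of $\theta^*$, where $\sin\phi\le24\sqrt\kappa\,k/p\le3/8$. Apply Corollary \ref{cor:basic}(ii) in dimension $q$. By (\ref{trivial}), the exceptional matrices $P$ contribute at most $\sigma^2q(e^{-c_0k}+2e^{-p/32})\le C\sigma^2q/p$, which is absorbed in the bound. \qed

\section{Proof of Theorem \ref{thm:weights}}\label{app:weights}
For a subspace $L\subset\R^n$, define a seminorm on pairs of vectors by
\[
N_L(r,\theta)^2=\ell^2\|\Pi_Lr\|^2+\|\Pi_{L^\perp}\theta\|^2 .
\]
\begin{lemma}\label{lem:sub}
Fix at most $p$ vectors in $\R^n$, and let $\mathcal F$ be the set of spans of their subsets.
\begin{description}
\item[(a)] Let $\C$ be generated by some of these vectors and their negatives. If $\theta\in\C$ and $r\in\C^*$, then $N_L(r,\theta)^2\le\ell\,\theta'r$ for some $L\in\mathcal F$.
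\item[(b)] If $g,h$ are independent standard Gaussian vectors and $\alpha>0$, then $\mathbb P\big(\min_{L\in\mathcal F}N_L(g,h)\le\alpha\sqrt n\big)\le(5\alpha)^n$.
\end{description}
\end{lemma}
\begin{proof}
(a) Let $z=\Pi_\C(\theta-\ell r)$ and $z^*=z-\theta+\ell r\in\C^*$. By (\ref{moreau}) there is $L\in\mathcal F$ with $z\in L$ and $z^*\perp L$. The vector $\theta-z=\ell r-z^*$ has the components $\ell\Pi_Lr$ in $L$ and $\Pi_{L^\perp}\theta$ in $L^\perp$. Its squared norm is $(\theta-z)'(\ell r-z^*)=\ell\theta'r-\theta'z^*-\ell z'r\le\ell\theta'r$.

(b) For a standard normal $\xi$ we have $\E e^{-\xi^2/(2a^2)}\le a$. By Markov's inequality for $\exp(-N_L^2/(2\alpha^2))$, a subspace of dimension $k$ contributes at most $e^{n/2}\alpha^n\ell^{-k}$. Finally $\sum_k\binom pk\ell^{-k}\le e^n$ and $e^{3/2}<5$.
\end{proof}

\paragraph{Part (i).} We begin with a reduction that is valid for every $P$. Scale so that $\sigma=1$. Let $h,g$ be independent standard Gaussian vectors, which play the roles of signal and noise. The event
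\[
\mathcal E=\{\|h\|\le2\sqrt n,\ \|g\|\le2\sqrt n,\ h'g\le0\}
\]
has probability at least $\frac12(\frac34)^2=\frac9{32}$. Let $\mathcal B_\rho$ be the event that there are a sign cone $K$ and vectors $\theta,r$ with
\begin{equation}\label{pair}
\theta\in XK,\qquad r\in(XK)^*,\qquad\theta+r=h+g,\qquad\|\theta-h\|\le\rho\sqrt n .
\end{equation}
By (B), every $h$ with $\|h\|\le2\sqrt n$ equals $X\beta^*$ for some $\beta^*\in\I$. Averaging over $h$ and using Lemma \ref{lem:att}, we obtain
\begin{equation}\label{reduce}
\mathbb P(\mathcal E\cap\mathcal B_\rho)\le\tfrac1{32}\quad\Longrightarrow\quad\sup_{\beta^*\in\I}R_P(\beta^*)\ge\tfrac14\rho^2n .
\end{equation}

Now let $P=I$ and $\rho=10^{-6}/\ell$. On $\mathcal E\cap\mathcal B_\rho$ we have $\theta'r\le h'g+(\theta-h)'(g-h)\le4\rho n$. The cone $XK$ is generated by signed columns of $X$. Lemma \ref{lem:sub}(a) and the triangle inequality give a subspace $L$ with
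\[
N_L(g,h)\le\sqrt{4\ell\rho n}+\ell\rho\sqrt n\le0.003\sqrt n .
\]
By Lemma \ref{lem:sub}(b) this has probability at most $0.015$. So (\ref{reduce}) yields the term $n/\ell^2=n^3/p^2$. Corollary \ref{cor:basic}(i) with $\|\theta^*\|^2=n$ yields the constant term.

\paragraph{Part (ii).} Let $\sigma=1$, $k=\lceil\max\{C_0,4/c_0\}n\rceil$ and $\tau=8k/p$. If $\tau>1/2$, use (\ref{trivial}). Otherwise, for $r\in\R^n$ let $K_r$ be the orthant with the signs of $X'r$. Call $r$ \emph{good} if $X'r$ has no zero entry and the cone $(XK_r)^*$, which contains $r$, lies within the angle $\arctan\tau$ of $r$. By Lemma \ref{lem:cell}, Fubini's theorem and Markov's inequality, with probability at least $1-e^{-n}$ the vectors that are not good have standard Gaussian measure at most $e^{-3n}$. Fix such an $X$.

Let $\theta^*\ne0$ and $e=\theta^*/\|\theta^*\|$, and write $\epsilon=\xi e+\epsilon^\perp$ with $\epsilon^\perp\perp e$. Put
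\[
\lambda=\tau\|\epsilon^\perp\|+|\xi|-\xi,\qquad r=\epsilon+\lambda e .
\]
The angle between $e$ and $r$ is at most $\pi/2-\arctan\tau$. If $r$ is good, then $e\in(XK_r)^{**}=XK_r$. The fit $(\|\theta^*\|-\lambda)_+e$ is then attainable, so $\mathcal L_I\le\lambda^2$. Also $\E\lambda^2\le2\tau^2n+4$.

Given $\epsilon^\perp$, the coordinate $e'r$ is a half-normal variable shifted by $\tau\|\epsilon^\perp\|$. Hence the density of $r$ relative to the standard Gaussian measure has second moment at most $4\E\exp(\tau^2\|\epsilon^\perp\|^2)\le4\cdot2^{n/2}$. By the Cauchy--Schwarz inequality, $r$ fails to be good with probability at most $2e^{-n}$. Since $\mathcal L_I\le\|\epsilon\|^2$, this event contributes at most $\sqrt6\,ne^{-n/2}\le C$ to the risk.

\paragraph{Part (iii).} By Corollary \ref{cor:basic}(i) and Fatou's lemma, we may assume that $q$ exceeds a large constant. Write $\epsilon=\sigma g$ and $\gamma=10^{-4}$. Let $\mathcal F$ be the set of spans of columns outside $S$. Let $\mathcal U$ be a $\gamma$-net of the unit sphere of $\R^q$ with at most $(3/\gamma)^q$ points. With probability at least $1/4$,
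\begin{gather}
g'\theta^*\le0,\qquad\|X_S\|\le2,\qquad\|X_S'g\|_1\ge q/2,\qquad\|X_S'g\|\le2\sqrt q,\label{typ}\\
N_L(g,\sqrt nX_Su)>4\gamma\sqrt n\quad\text{for all }L\in\mathcal F,\ u\in\mathcal U.\label{net}
\end{gather}
Indeed, the first event has probability $1/2$. The next three have probability tending to $1$ as $q\to\infty$, by the singular value bound of Appendix \ref{app:sparse} and the law of large numbers. By Lemma \ref{lem:sub}(b), applied conditionally on the columns outside $S$, (\ref{net}) fails with probability at most $(3/\gamma)^{n/2}(20\gamma)^n=0.12^{n/2}$.

Fix such $X$ and $g$. As $\sigma\to0$, nearly optimal fits tend to $\theta^*$. The cones $XK$ are closed and finite in number, so eventually only those containing $\theta^*$ are relevant. By Fatou's lemma it suffices to show that
\[
b\in K,\quad Xb=\theta^*,\quad r\in(XK)^*\quad\Longrightarrow\quad D:=\|r-g\|\ge c\min\{\sqrt q,\sqrt n/\ell\}.
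\]
We may assume that $D\le\min\{\sqrt q/8,\gamma\sqrt n/\ell\}$. Let $v=\beta_S^*-b_S$, so that $X_Sv=\sum_{i\notin S}b_iX_i$. Since $b_iX_i'r\ge0$ for every $i$, (\ref{typ}) gives
\begin{equation}\label{split}
2\sqrt q\,D\ge r'\theta^*=\sum_{i\in S}|b_i||X_i'r|+r'X_Sv,
\end{equation}
and both terms on the right are nonnegative. Moreover $\|X_S'r\|_1\ge q/4$ and $\|X_S'r\|\le3\sqrt q$. If $\|v\|\le\sqrt q/24$, the first term is at least $q/4-3\sqrt q\|v\|\ge q/8$, and $D\ge\sqrt q/16$.

Otherwise let $x=\sqrt nX_Sv/\|v\|$. It lies in the cone generated by the $b_iX_i$, $i\notin S$, and $r$ lies in the dual of that cone. Suppose that $r'x\le\gamma^2n/\ell$. Lemma \ref{lem:sub}(a) then gives $N_L(r,x)\le\gamma\sqrt n$ for some $L\in\mathcal F$. Replacing $r$ by $g$, and $v/\|v\|$ by a nearest point of $\mathcal U$, adds at most $3\gamma\sqrt n$. This contradicts (\ref{net}). Hence $r'X_Sv\ge\gamma^2\sqrt n\|v\|/\ell$, and (\ref{split}) gives $D\ge\gamma^2\sqrt n/(48\ell)$. \qed

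\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\subsection{The Lower Bound}
The first lemma applies Carath\'eodory's reduction to a fit and its residual at the same time.
\begin{lemma}\label{lem:cara}
Given $X$ and $P$, there is a list of at most $4^p(2e\ell)^n$ linearly independent systems in $\R^n$ with the following property. Whenever $\theta\in XK$ and $r\in(XK)^*$ for a sign cone $K$, there are a system $(c_j)$ in the list and signs $\varsigma_j$ such that the cone $\C$ generated by the $\varsigma_jc_j$ satisfies $\theta\in\C$ and $r\in\C^*$.
\end{lemma}
\begin{proof}
Among all sequences $(\Gamma_j)$ whose cone $K$ satisfies $\theta\in XK$ and $r\in(XK)^*$, choose one with the fewest half-lines. Let $B$ index the half-lines $\Gamma_j=\varsigma_j[0,\infty)$. Let $Z=\{j:\Gamma_j=\{0\}\}$ and $W=\{b:a_j'b=0\text{ for }j\in Z\}$. We make two claims.

First, the $a_j$, $j\in B$, are linearly independent as functionals on $W$. By Farkas' lemma, $r'Xb=\sum_Bv_j\varsigma_ja_j'b$ on $W$ for some $v\ge0$. A linear dependence would let us choose $v\ge0$ with some $v_j=0$. That $\Gamma_j$ could then be replaced by $\R$, contrary to minimality.

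Second, these functionals vanish on $W\cap\ker X$. Otherwise some $u\in W\cap\ker X$ has $\varsigma_ja_j'u<0$ for some $j\in B$. Start from $\beta\in K$ with $X\beta=\theta$, and move in the direction $u$ until a constraint in $B$ is tight. Replacing that $\Gamma_j$ by $\{0\}$ keeps $\theta\in XK$ and only enlarges $(XK)^*$. This is again contrary to minimality.

Hence $a_j'b=\varphi_j(Xb)$ on $W$, for linearly independent functionals $\varphi_j$ on $XW$. In particular $\#B\le n$, and $XK=\{x\in XW:\varsigma_j\varphi_j(x)\ge0,\ j\in B\}$. Extend the $\varphi_j$ to a coordinate system on $XW$, in a way that depends only on $(Z,B)$, and let $(c_j)$ be the corresponding basis. Then $XK$ is a union of orthants of this basis. Take for $\C$ one of them that contains $\theta$. The number of pairs $(Z,B)$ is at most $2^{2p}\sum_{k\le n}\binom{2p}k\le4^p(2e\ell)^n$.
\end{proof}

The systems in the list may be arbitrarily ill conditioned. The next lemma shows that this cannot help.
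\begin{lemma}\label{lem:prod}
Let $G$ be a positive definite $k\times k$ matrix, and let $v\sim\mathcal N(0,G)$ and $u\sim\mathcal N(0,G^{-1})$ be independent. For $0<\rho\le1$,
\[
\E\exp\Big(-\frac1\rho\sum_j|u_jv_j|\Big)\le\psi^k,\qquad\text{where }\psi=\rho\big(2+\log(1/\rho)\big).
\]
\end{lemma}
\begin{proof}
Let $f_1,\ldots,f_k\ge0$ be even and nonincreasing on $[0,\infty)$. Let $A$ be a triangular matrix and $\xi$ a standard Gaussian vector. Shifting a centered normal variable does not increase the mean of $f_j$. Integrating out the $\xi_j$ one at a time, starting with the one that appears in a single row, gives
\[
\E\prod_jf_j((A\xi)_j)\le\prod_j\E f_j(A_{jj}\xi_j).
\]
Write $G=TT'$ with $T$ lower triangular, and $v=T\xi$, $u=(T')^{-1}\zeta$ with $\xi,\zeta$ independent standard Gaussian vectors. Apply the inequality to $v$, given $u$. The expectation in the lemma is then at most $\E\prod_jf(T_{jj}u_j)$, where $f(x)=\E e^{-|x\xi_1|/\rho}$. Apply it again to $u$, whose triangular matrix has diagonal entries $1/T_{jj}$. This gives the bound $(\E f(\zeta_1))^k$. Finally $f(x)\le\min\{1,\rho/|x|\}$ and $|\zeta_1|$ has density at most $1$, so $\E f(\zeta_1)\le\rho+\rho\log(1/\rho)+\rho$.
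\end{proof}

We now bound $\mathbb P(\mathcal E\cap\mathcal B_\rho)$ in (\ref{reduce}). On this event, (\ref{pair}) and Lemma \ref{lem:cara} give a system $(c_j)$ and a cone $\C$ with
\[
\dist(h,\C)\le\rho\sqrt n,\qquad\dist(g,\C^*)\le\rho\sqrt n .
\]
For an index set $U$, let $\C_U$ and $L_U$ be the cone and the space generated by the $\varsigma_jc_j$, $j\in U$. Choose $U$ such that $\Pi_\C h=\Pi_{L_U}h\in\C_U$. Then choose $V\subset U$ such that $\Pi_{\C_U}(-g)=-\Pi_{L_V}g$. Since $\C^*\subset\C_U^*$, (\ref{moreau}) gives $g-\Pi_{L_V}g\in\C_U^*$ and
\begin{equation}\label{small1}
\|\Pi_{L_U^\perp}h\|^2\le\rho^2n,\qquad\|\Pi_{L_V}g\|^2\le\rho^2n .
\end{equation}
Let $M=L_U\cap L_V^\perp$. The vectors $\tilde c_j=\Pi_Mc_j$, $j\in U\setminus V$, form a basis of $M$. Define $u$ and $v$ by $\Pi_Mh=\sum_ju_j\tilde c_j$ and $v_j=\tilde c_j'g$. Then $u_j$ is the coefficient of $c_j$ in $\Pi_{L_U}h$, and $v_j=c_j'(g-\Pi_{L_V}g)$. So $\varsigma_ju_j\ge0$ and $\varsigma_jv_j\ge0$. On $\mathcal E$ it follows that
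\begin{equation}\label{small2}
\sum_j|u_jv_j|=g'\Pi_Mh=g'h-g'\Pi_{L_U^\perp}h-h'\Pi_{L_V}g\le4\rho n .
\end{equation}

Now fix the system and the sets $V\subset U$, and let $k=\#(U\setminus V)$. Conditions (\ref{small1}) and (\ref{small2}) do not involve the signs. The four vectors $u$, $v$, $\Pi_{L_U^\perp}h$ and $\Pi_{L_V}g$ are independent. If $G$ is the Gram matrix of the $\tilde c_j$, then $v\sim\mathcal N(0,G)$ and $u\sim\mathcal N(0,G^{-1})$. The last two vectors have total dimension $n-k$. Apply Markov's inequality to
\[
\exp\Big(-\frac1\rho\sum_j|u_jv_j|-\frac{\|\Pi_{L_U^\perp}h\|^2+\|\Pi_{L_V}g\|^2}{2\rho^2}\Big).
\]
By Lemma \ref{lem:prod}, (\ref{small1}) and (\ref{small2}) hold together with probability at most $e^{5n}\psi^k\rho^{n-k}$. The sum over $V\subset U$ is at most $e^{5n}(\psi+2\rho)^n$. Summing over the list gives
\[
\mathbb P(\mathcal E\cap\mathcal B_\rho)\le\Big(2e^6\,\ell\,4^\ell\rho\,\big(4+\log(1/\rho)\big)\Big)^n .
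\]
Take $\rho=c_1\ell^{-2}4^{-\ell}$ with $c_1<1$. The base of this power is at most $2e^6c_1(8+\log(1/c_1))$, which is below $1/32$ for a small absolute constant $c_1$. Part (i) follows from (\ref{reduce}). \qed

\subsection{The Construction}
We first show that a linear equation can be imposed at the price of one predictor. The device is Halmos' orthogonal dilation \cite{hal}.
\begin{lemma}\label{lem:dil}
Let $P_0$ be an orthogonal $m\times m$ matrix, and let $E\subset\R^m$ be a subspace of codimension $k$. There is an orthogonal matrix $P$ of size $m+k$ such that $(K\cap E)\times\{0\}$ is a sign cone for $P$ whenever $K$ is one for $P_0$.
\end{lemma}
\begin{proof}
Let the columns of $J$ be an orthonormal basis of $E^\perp$. The map
\[
P'(b,x)=\big(P_0'(b-JJ'b+Jx),\ J'b\big)
\]
preserves norms. Require $x=0$, and require the last $k$ entries of $P'(b,x)$ to vanish. This says that $b\in E$, and the first $m$ entries are then $P_0'b$.
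\end{proof}

Next, a block of $m$ predictors, helped by $O(\log m)$ binary digits, can encode a number to a precision of nearly $4^{-m}$.
\begin{lemma}\label{lem:gadget}
For every integer $m\ge2$ there are an orthogonal $m\times m$ matrix $Q$, a finite set $\mathcal Y\subset\R^m$, a vector $f\in\R^m$, numbers $\alpha_1,\ldots,\alpha_H$ with $H\le C\log m$, and $0<\Delta\le16m4^{-m}$ such that:
\begin{description}
\item[(a)] each $y\in\mathcal Y$ has $y_1=1$, and the line $\R y$ is a sign cone for $Q$;
\item[(b)] each $x\in[-1,1]$ equals $f'y+\sum_{k=1}^H\alpha_k\eta_k+\Delta\eta_0$ for some $y\in\mathcal Y$, $\eta_1,\ldots,\eta_H\in\{0,1\}$ and $\eta_0\in[0,1]$.
\end{description}
\end{lemma}
\begin{proof}
\emph{Many separated lines.} Consider the pairs $U,V\subset\{1,\ldots,m\}$ with $1\in U$ and $\#U+\#V=m+1$. There are $\binom{2m-1}m\ge4^m/(4m)$ of them. For Haar distributed $Q$, the space $\R^U\cap Q\R^V$ is almost surely a line, and it is a sign cone. By invariance this line is uniform in $\R^U$, and its image under $Q'$ is uniform in $\R^V$.

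Let $a=m^{-3/2}/4$. A coordinate of a uniform unit vector in dimension at most $m$ has absolute value below $a$ with probability at most $a\sqrt m$. So, with probability at least $1/2$, a unit vector $y$ on the line has $|y_i|\ge a$ on $U$ and $|(Q'y)_j|\ge a$ on $V$. Fix $Q$ for which this holds for at least half of the pairs. Rescale these vectors to have $y_1=1$, and let $\mathcal Y$ be the resulting set. Its members satisfy $1\le\|y\|\le1/a$. For two different pairs, one of the vectors $(y,Q'y)$ has a zero where the other has an entry of size at least $a$. So they give vectors at distance at least $a$, and $M=\#\mathcal Y$ satisfies $4^m/(8m)\le M\le4^m$.

\emph{Covering a third of the circle.} Take $f$ uniform in $[0,\sqrt m/a]^m$. Then $|f'y|\le16m^4$ on $\mathcal Y$. For $y\ne\tilde y$, one of the independent terms of $f'(y-\tilde y)$ is uniform on an interval of length at least $1$. Hence $f'(y-\tilde y)$ has density at most $2$ in $\R/\mathbb Z$. Let $F$ be the sum of the indicators of the arcs $[f'y,f'y+1/M]$ in $\R/\mathbb Z$. Then $\int F=1$ and $\E\int F^2\le3$. By the Cauchy--Schwarz inequality, for some $f$ the union $A$ of these arcs has measure at least $1/3$.

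\emph{Covering the rest.} We use the doubling argument known from covering codes \cite{cf}. If the complement of $A$ has measure $\nu$, then the complement of $A\cup(A+\alpha)$ has mean measure $\nu^2$ for $\alpha$ uniform in $[0,1)$. After $H_1=\lceil\log_2(4m)\rceil$ suitable shifts $\alpha_k$, the uncovered measure is at most $(2/3)^{4m}<1/M$. Every arc $[x-1/M,x]$ therefore contains a covered point. So the representation in (b) holds modulo $1$, with $\Delta=2/M$.

For $x\in[-1,1]$ the error is an integer of size at most $16m^4+H_1+3$. It can be written as $-2^{H_2-1}$ plus a binary number with $H_2=O(\log m)$ digits. Append the corresponding powers of $2$ to the $\alpha_k$. The constant $-2^{H_2-1}$ is absorbed into $f_1$, because $y_1=1$.
\end{proof}

We now prove part (ii). By (\ref{trivial}) we may assume that $\ell$ exceeds a large constant.

\paragraph{Step 1: spreading the signal.} There is an $n\times N$ matrix $A$ with orthonormal rows, where $n\le N\le n(1+2/\ell)$, such that $A[-1,1]^N$ contains the centered ball of some radius $\mu\ge c\sqrt N/\ell$. If $\ell>n$, take $A=I$. Otherwise let $k=\lceil n/\ell\rceil$ and $N=n+k$. By the theorem of Kashin, Garnaev and Gluskin \cite{gg}, there is a subspace of $\R^N$ of codimension $k$ on which $\|x\|\le C\sqrt{\log(eN/k)/k}\,\|x\|_1$. Let the rows of $A$ be an orthonormal basis of it. The support function of $A[-1,1]^N$ at $u$ is $\|A'u\|_1$, and $N/k\le\ell+1$. This proves the claim.

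\paragraph{Step 2: the eigenbasis.} Apply Lemma \ref{lem:gadget} with $m=\lfloor\ell-C_1\log\ell\rfloor$, where the constant $C_1$ is so large that $m+3H+7\le\ell-2$. Reserve $n$ coordinates of $\beta$ whose columns form a basis of $\R^n$. Give further coordinates the names
\[
z\in\R,\qquad y^{(i)}\in\R^m,\qquad\eta_{ik}^+,\eta_{ik}^-\in\R\qquad(1\le i\le N,\ 0\le k\le H).
\]
On the reserved and named coordinates, let $P_0$ be block diagonal, equal to $Q$ on each $y^{(i)}$ and to the identity elsewhere. Define a linear map $\beta\mapsto x(\beta)\in\R^N$ by
\[
x_i(\beta)=f'y^{(i)}+\sum_{k=1}^H\alpha_k\eta^+_{ik}+\Delta\eta^+_{i0}.
\]
Let $E$ be the space of vectors $\beta$ on these coordinates that satisfy
\[
y_1^{(i)}=z,\qquad\eta_{ik}^++\eta_{ik}^-=z\quad\text{for all }i,k,\qquad X\beta=Ax(\beta).
\]
The last equation only determines the reserved coordinates from the named ones. There are $n+1+N(m+2H+2)$ coordinates and $n+N(H+2)$ equations. Their total is at most $N(m+3H+7)\le n(1+2/\ell)(\ell-2)\le p$. So there is room to apply Lemma \ref{lem:dil}. Extend the resulting matrix by the identity on any unused coordinates, which will be set to zero. This defines $P$.

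\paragraph{Step 3: a narrow cone around every signal.} If $\theta^*=0$, the loss is zero. Otherwise choose $x^*\in[-1,1]^N$ with $Ax^*=\mu\theta^*/\|\theta^*\|$. Represent each $x_i^*$ as in Lemma \ref{lem:gadget}(b), with a vector $\bar y^{(i)}\in\mathcal Y$ and numbers $\bar\eta_{ik}$. Let $K$ consist of the $\beta\in E$ such that
\begin{itemize}
\item $z\ge0$ and $y^{(i)}\in\R\bar y^{(i)}$;
\item for $k\ge1$, $\eta_{ik}^+=0$ if $\bar\eta_{ik}=0$, and $\eta^-_{ik}=0$ if $\bar\eta_{ik}=1$;
\item $\eta_{i0}^+\ge0$ and $\eta_{i0}^-\ge0$.
\end{itemize}
By Lemmas \ref{lem:dil} and \ref{lem:gadget}(a), $K$ is a sign cone for $P$. On $K$ we have $y^{(i)}=z\bar y^{(i)}$ and $\eta_{ik}^+=z\bar\eta_{ik}$ for $k\ge1$, while $\eta_{i0}^+$ ranges over $[0,z]$. Hence every point of $XK$ has the form $zA(x^*+\zeta)$ with $z\ge0$ and $\|\zeta\|_\infty\le\Delta$. The choice $z=\|\theta^*\|/\mu$, $\eta_{i0}^+=z\bar\eta_{i0}$ shows that $\theta^*\in XK$. So $XK$ lies within an angle $\phi$ of $\theta^*$, where
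\[
\sin\phi\le\Delta\sqrt N/\mu\le C\ell^C4^{-\ell}\le1/2 .
\]
Corollary \ref{cor:basic}(ii) in dimension $n$ completes the proof. \qed

\end{document}
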